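# The Stochastic Gradient Complexity of Drawing Many Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of stochastic gradients needed to draw $k$ independent samples from a well-conditioned strongly log-concave density on $\mathbb R^d$. Suppose that the potential is $\alpha$-smooth, that the gradient noise has variance $\sigma^2d$ with $\sigma^2\ge\alpha$, and that the joint law of the output must be correct to within $\varepsilon$ in total variation. The minimax number of queries is
$$\widetilde\Theta\Big(\frac{\sigma^2d}{\alpha\varepsilon}\;k^{\max\{1,\;3/2-2/d\}}\Big),$$
uniformly in all parameters. Up to dimension four, the cost per sample is polylogarithmic in $k$. From dimension five on, it grows like a power of $k$ for every algorithm. Earlier guarantees give a total cost that is quadratic in $k$. We also find the exact exponent when the noise has $q>1$ moments, in which case the critical dimension is $2\max\{q,\,q/(q-1)\}$.

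## 1 Introduction

A sampler is rarely asked for only one point. Monte Carlo estimates, credible regions and simulation-based tests all use many, and their guarantees are usually stated for independent draws. On large datasets these draws are often produced from stochastic gradients of the log density, for example by stochastic gradient Langevin dynamics (SGLD) [WT11]. It is natural to expect that $k$ draws cost about $k$ times as much as one.

Chatterji, Bartlett and Long [CBL22] began the information-theoretic study of such samplers. They viewed a sampler as a randomization, in the sense of Le Cam [LC64], that turns $n$ noisy gradients into one draw from the target. They showed that $n$ must grow linearly with the noise variance $\sigma^2d$.

The cost of one draw has since become clearer. Under a variance bound, Chen, Chewi, Daskalakis and Rakhlin [CCDR26] proved a lower bound of order $\sigma^2d/(\alpha\varepsilon)$. For well-conditioned targets they gave an upper bound of $\widetilde O(\sigma^2d^{3/2}/(\alpha\varepsilon))$ when $\sigma^2\ge\alpha$. They also showed that sub-exponential noise allows a polylogarithmic dependence on $1/\varepsilon$. Ou and Wang [OW26] matched the lower bound in each fixed dimension.

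These results do not give the cost of many draws. Running one of the bounded-variance samplers $k$ times at accuracy $\varepsilon/k$ costs order $k^2$ queries. The relative entropy guarantee for SGLD [DMM19] also leads to $k^2$. The known hard instances, which are pairs of Gaussians, yield only a linear lower bound. We show that in general neither exponent is correct.

### 1.1 Our Contributions

We work with the class of [CBL22]: potentials that are $\alpha$-smooth and $\alpha/2$-strongly convex, and unbiased gradients with variance at most $\sigma^2d$. Let $n^*$ be the least number of queries that suffices to output $k$ points whose joint law is within $\varepsilon$ of $k$ independent draws.

**Theorem 1.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $d,k\ge1$, $\sigma^2\ge\alpha$ and $\varepsilon\le\varepsilon_0$,*
$$\frac{c}{\min\{d,\log 2k\}^3}\;\le\;\frac{n^*}{\dfrac{\sigma^2d}{\alpha\varepsilon}\,k^{\max\{1,\,3/2-2/d\}}}\;\le\;C\log^C\frac{dk}{\varepsilon}.$$

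In particular, when $d\ge5$, no algorithm converts stochastic gradients into independent samples at a constant rate. This remains true after any fixed amount of preprocessing, since preprocessing queries are counted in $n^*$.

Higher moments move the critical dimension but do not remove it. Let $n_q^*$ be the analogue of $n^*$ under a bound on the $q$-th moment of the noise, and put $q'=q/(q-1)$.

**Theorem 2.** *Fix $d\ge1$, $q\in(1,\infty)$, $\sigma=\alpha=1$ and $\varepsilon\le\varepsilon_0$. As $k\to\infty$,*
$$n_q^*=\widetilde\Theta\big(k^{e(d,q)}\big),\qquad e(d,q)=\max\Big\{1,\ \frac{q'}2,\ \frac{q'+1}2-\frac{q'}d\Big\}.$$
*The last term is strictly the largest exactly when $d>2\max\{q,q'\}$.*

The following heuristic explains the number four. Cut space into $r^{-d}$ cells of side $r$. Each cell receives about $kr^d$ samples and $nr^d$ queries. The change in the potential across a cell can then be estimated with variance $r^2/(nr^d)$. This error inflates the variance of the cell's sample count by a relative amount $kr^2/n$. Errors in different cells add in quadrature, for a total of
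$$\frac kn\,r^{2-d/2}.$$
If $d<4$, the worst scale is $r=1$. If $d>4$, it is $r=k^{-1/d}$, where each cell holds about one sample.

The proof has three parts.

- **A lower bound.** We hide one sign in each cell and use an oracle that reveals a sign only rarely. Such oracles appear in [ACD+23, CCDR26], and cellwise perturbations are standard in nonparametric testing [IS03, Pan08]. We pair them with a loss that gives each cell a single vote, so that a sampler cannot exaggerate the few signs it has learned.

- **An algorithm for high dimension.** We show that clipped SGLD with a decreasing step size has *Hellinger* error $\widetilde O(d/n)$ after $n$ queries, when $\sigma=\alpha=1$. First-order bias for smooth test functions is known under stronger assumptions [VZT16], and Gaussian smoothing of gradient noise is used in [DNR23]. With only a variance bound, the Wasserstein bias of ordinary SGLD can be as large as the square root of the step size [PW26].

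- **An algorithm for low dimension.** All $k$ points are drawn using one shared, noisy estimate of the potential. The estimate need not be accurate enough for the points to look correct conditionally on it. They become correct after averaging over it. The dyadic Poisson comparison is in the spirit of [BCLZ04], and producing samples without learning their law is the theme of [AGSV20].

To our knowledge, these are the first tight bounds on the cost of many independent samples under bounded-variance gradient noise.

Section 2 gives the definitions. Section 3 reduces the lower bound to a decision problem, and Section 4 constructs that problem. Section 5 presents the two algorithms, and Section 6 lists open questions. The analyses of the algorithms and the proof of Theorem 2 are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ell:=\log(dk/\varepsilon)$.

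The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard facts that $\mathrm{TV}\le H$, that $H^2\le\mathrm{KL}\le\chi^2$, and that $H^2$ is subadditive over products.

## 2 Definitions and Problem Set-up

**Definition 1.** The class $\mathcal F$ consists of the $\alpha$-smooth, $\alpha/2$-strongly convex functions $f:\mathbb R^d\to\mathbb R$ whose minimizer satisfies $\|x^*\|\le\sqrt{d/\alpha}$. The target is $p_f\propto e^{-f}$.

**Definition 2.** A *$q$-oracle* for $f$ is a probability kernel $Q$ such that, for every $x$, a draw $z\sim Q_x$ satisfies
$$\mathbb Ez=\nabla f(x),\qquad\mathbb E\|z-\nabla f(x)\|^q\le(\sigma^2d)^{q/2}.$$
The noise law is unknown and may depend on $x$. Each query uses a fresh draw.

**Definition 3.** An *$n$-query sampler* makes at most $n$ adaptive, possibly randomized queries and returns $(X_1,\dots,X_k)$. We let $n_q^*$ be the least $n$ for which some $n$-query sampler satisfies
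$$\mathrm{TV}\big(\mathrm{Law}(X_1,\dots,X_k),\,p_f^{\otimes k}\big)\le\varepsilon$$
for every $f\in\mathcal F$ and every $q$-oracle for $f$. We write $n^*=n_2^*$.

**Normalization.** Rescaling $x$ by $\sqrt\alpha$ replaces $(\alpha,\sigma^2)$ by $(1,\sigma^2/\alpha)$. We therefore take $\alpha=1$ from now on. For the upper bound in Theorem 1 we may also take $\sigma=1$, by averaging $\lceil\sigma^2\rceil$ responses at each query point.

## 3 A Reduction to a Decision Problem

Proposition 1 of [CBL22] bounds the error of a sampler from below by a gap between two risks. One is attained with true samples and the other with gradient queries. We use the same principle, with a decision that consists of guesses for many hidden signs.

**Proposition 1.** *Let $f_0$ be differentiable, let $\{f_\theta:\theta\in\{\pm1\}^M\}\subset\mathcal F$, and partition $\mathbb R^d$ into $M$ cells. Suppose that $\|\nabla f_\theta-\nabla f_0\|\le G$ everywhere. Suppose also that on cell $j$ the gradient $\nabla f_\theta$ depends on $\theta$ only through $\theta_j$.*

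*Let $v:(\mathbb R^d)^k\to\{-1,0,1\}^M$ be measurable and let $s>0$. If $\theta$ is uniform and $X\sim p_{f_\theta}^{\otimes k}$, then*
$$\mathbb E\sin\big(s\langle\theta,v(X)\rangle\big)\;\le\;2\varepsilon+s\,n_q^*\Big(\frac{2G}{\sigma\sqrt d}\Big)^{q'}.$$

*Proof.* Put $\delta=\min\{1,(2G/(\sigma\sqrt d))^{q'}\}$. At each query the oracle tosses a coin with heads probability $\delta$. On tails it returns $\nabla f_0(x)$. On heads it returns
$$\nabla f_0(x)+\delta^{-1}\big(\nabla f_\theta(x)-\nabla f_0(x)\big).$$
The response is unbiased. If $\delta=1$ it is exact. Otherwise its $q$-th central moment is at most $2G^q\delta^{1-q}\le(\sigma^2d)^{q/2}$. So this is a $q$-oracle.

Run an $\varepsilon$-accurate sampler with $n=n_q^*$ queries, and let $X'$ be its output. Call a cell *revealed* if some query in it came up heads. The expected number of revealed cells is at most $n\delta$.

Once the coins and the sampler's randomness are fixed, the run reads coordinates of $\theta$ one at a time. Each coordinate it reads is determined by the values read earlier. Hence, conditionally on the run and the revealed signs, the other signs are independent and uniform.

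Write $s\langle\theta,v(X')\rangle=A+A'$, where $A$ collects the revealed cells. Since $A'$ is conditionally symmetric,
$$\mathbb E\sin(A+A')=\mathbb E[\sin A\cos A']\le\mathbb E|A|\le sn\delta.$$
Replacing $X'$ by $X$ changes the expectation of a $[-1,1]$-valued function by at most $2\varepsilon$. ∎

## 4 Lower Bounds for Many Samples

We state the lower bound for a grid with $N$ intervals in each of $D$ coordinates.

**Theorem 3.** *There are universal $c,\varepsilon_1>0$ with the following property. Let $q>1$, $\sigma>0$ and $\varepsilon\le\varepsilon_1$. Let $D\le d$ and $N$ be positive integers with $\varepsilon D^3N^2\le\varepsilon_1\sqrt k$. Then*
$$n_q^*\ \ge\ \varepsilon\,\min\{N^D,k\}^{1/2}\,\Big(\frac{c\,\sigma\sqrt{dk}}{\varepsilon D^{3/2}N}\Big)^{q'}.$$

**Proof of the lower bound in Theorem 1.** Take $q=2$. The choice $D=N=1$ gives $n^*\ge c\sigma^2dk/\varepsilon$, which covers $d\le4$.

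For $d\ge5$, take $D=\min\{d,\lceil\log_22k\rceil\}$ and $N=\lceil k^{1/D}\rceil$. Then $N^D\ge k$ and $N\le2k^{1/d}$. Moreover,
$$D^3N^2\le Ck^{2/5}\log^3(2k)\le C\sqrt k.$$
So Theorem 3 applies for $\varepsilon\le\varepsilon_0$, and it gives $n^*\ge c\sigma^2d\,k^{3/2-2/d}/(\varepsilon D^3)$. ∎

**More smoothness does not restore a linear cost.** Fix $d\ge5$ and an integer $\beta\ge2$. Take $D=d$ and $N=\lfloor k^{1/\max\{d,2\beta\}}\rfloor$. The potentials constructed below then have derivatives of orders $2,\dots,\beta$ bounded uniformly in $k$. The lower bound is of order $kN^{d/2-2}$, which is still superlinear.

**When are independent runs optimal?** Suppose that the $k$ outputs come from $k$ independent runs of one algorithm. For any two laws, $\mathrm{TV}(P^{\otimes k},P'^{\otimes k})\ge c\min\{1,\sqrt k\,\mathrm{TV}(P,P')\}$ [Kon25]. So, for small $\varepsilon$, each run must have accuracy $C\varepsilon/\sqrt k$. By the one-sample lower bound, the total cost is at least $c\sigma^2dk^{3/2}/\varepsilon$ in every dimension. Independent runs are therefore nearly optimal when $d\ge\log k$, but lose a power of $k$ in every fixed dimension.

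### Proof Details for Theorem 3

*The targets.* Let $f_0(x)=\frac38\|x\|^2$, let $\gamma=p_{f_0}$, and let $\Phi$ be the distribution function of one coordinate of $\gamma$.

Choose a smooth $\chi:[0,1]\to[0,1]$ that is symmetric about $1/2$, vanishes near $0$ and $1$, and equals $1$ on $[\frac1{8D},1-\frac1{8D}]$. It can be chosen with $|\chi'|\le CD$ and $|\chi''|\le CD^2$. On $[0,1]^D$ define
$$\psi_0(u)=\sin(2\pi u_1)\prod_{i=1}^D\chi(u_i).$$
Then $\int\psi_0=0$ and $\int|\psi_0|\ge\frac2\pi-\frac14\ge\frac14$.

For $x\in\mathbb R^d$, the integer parts of $N\Phi(x_1),\dots,N\Phi(x_D)$ assign $x$ to one of $M=N^D$ cells, which we denote by $j(x)$. Let $u(x)$ be the vector of fractional parts, and put $\psi(x)=\psi_0(u(x))$. The function $\psi$ is smooth and vanishes near cell boundaries. It satisfies $\|\nabla\psi\|\le CD^{3/2}N$ and $\|\nabla^2\psi\|\le CD^3N^2$.

For $0<a\le1/2$, set
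$$f_\theta(x)=f_0(x)-\log\big(1+a\,\theta_{j(x)}\psi(x)\big).$$
Then $p_{f_\theta}=\gamma\cdot(1+a\theta_j\psi)$ on cell $j$, and each cell has probability exactly $1/M$. Also,
$$\|\nabla f_\theta-\nabla f_0\|\le G:=CaD^{3/2}N,\qquad\|\nabla^2f_\theta-\tfrac34I\|\le CaD^3N^2.$$
If $aD^3N^2$ is below a small universal constant, both bounds are at most $1/4$. The minimizer then has norm at most $2G\le1$, so $f_\theta\in\mathcal F$.

*The decision rule.* Let $\bar M=\min\{M,k\}$, and let $m$ be the largest odd integer not exceeding $\max\{1,k/(2M)\}$. Then $k/6\le m\bar M\le k$.

A point $x$ votes $+1$ if $u_1(x)<1/2$, and $-1$ otherwise. Call a cell *full* if it contains at least $m$ of the $k$ points. For a full cell $j$, let $v_j$ be the majority vote of its first $m$ points. For the other cells, let $v_j=0$.

*Its value on true samples.* Let $X\sim p_{f_\theta}^{\otimes k}$, and assume that $a\sqrt k$ is below a small universal constant. The number $F$ of full cells satisfies $F\le\bar M$ and $\mathbb EF\ge\bar M/2$. For $m=1$, this follows from $\mathbb EF\ge M(1-e^{-k/M})$. For $m>1$, each cell count is binomial with mean at least $2m$, so its median is at least $m$.

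Condition on the cells of all $k$ points. The votes are then independent, and a vote in cell $j$, multiplied by $\theta_j$, has mean $t=a\int|\psi_0|\in[a/4,a]$. So the variables $\theta_jv_j$ of the full cells are independent signs with common mean
$$\mu=\int_0^tm\binom{m-1}{(m-1)/2}\Big(\frac{1-y^2}4\Big)^{(m-1)/2}dy\ \in\ [\,ca\sqrt m,\ Ca\sqrt m\,].$$
The last step uses Stirling's formula and $t\sqrt m\le1$.

Take $s=\bar M^{-1/2}$. Under the same conditioning,
$$\mathbb E\,e^{is\langle\theta,v\rangle}=(\cos s+i\mu\sin s)^F.$$
The modulus of this number is at least $(1-s^2/2)^{\bar M}\ge1/2$. Its argument is $F\arctan(\mu\tan s)$, which lies between $F\mu s/2$ and $2F\mu s\le Ca\sqrt k\le1$. Taking imaginary parts and averaging over $F$ gives
$$\mathbb E\sin\big(s\langle\theta,v(X)\rangle\big)\ \ge\ c\,\mu\sqrt{\bar M}\ \ge\ c_1a\sqrt k$$
for a universal $c_1>0$.

*Conclusion.* Choose $a=3\varepsilon/(c_1\sqrt k)$. The two smallness conditions on $a$ follow from the hypotheses when $\varepsilon_1$ is small enough. Proposition 1 now gives
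$$n_q^*\ge\varepsilon\sqrt{\bar M}\,\big(\sigma\sqrt d/(2G)\big)^{q'},$$
which is the claim. ∎

## 5 Matching Upper Bounds

In this section $\sigma=1$. It suffices to reach accuracy $C\varepsilon$, since $\varepsilon$ can then be rescaled.

### 5.1 Independent Runs of Clipped SGLD

**Algorithm 1.** Fix $m\ge T\ge1$, and put $\tau_t=\min\{1,T-t\}$ and $\lambda_t=m/\sqrt{\tau_t}$.

1. Start from $X_0\sim\mathcal N(0,I)$, and let $X_t$ move as $\sqrt2$ times a Brownian motion.
2. At each point $t$ of a Poisson process on $[0,T)$ with rate $\lambda_t$, query the oracle at the current position. Given the response $z$, jump by $-\bar z/\lambda_t$, where $\bar z=z\min\{1,m/\|z\|\}$.
3. Return $X_T$.

A jump at time $t$ has length at most $\sqrt{\tau_t}$. The diffusion that remains is therefore enough to smooth it out.

**Proposition 2.** *For every $f\in\mathcal F$ and every $2$-oracle,*
$$H\big(\mathrm{Law}(X_T),p_f\big)\le\frac{CdT^2}m+\sqrt{3d}\,e^{-T/2}.$$

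The proof is in Appendix A. Take $T=C\ell$ and $m=dT^2\sqrt k/\varepsilon$. Each run then has Hellinger error $C\varepsilon/\sqrt k$, so $k$ independent runs have joint total variation error $C\varepsilon$.

The total number of queries is Poisson with mean $km(T+1)\ge1/\varepsilon$. We abort if it exceeds twice its mean. By Chebyshev's inequality this has probability at most $\varepsilon$. Thus
$$n^*\le C\ell^3\,d\,k^{3/2}/\varepsilon.\tag{1}$$

### 5.2 Sharing One Noisy Estimate

Let $\Omega=[-R,R)^d$. For $j=1,\dots,J$, split $\Omega$ into $M_j=2^{jd}$ congruent cubes. For $x\in\Omega$, let $x^{(0)}=0$, let $x^{(j)}$ be the center of the level-$j$ cube containing $x$, and let $x^{(J+1)}=x$.

We call $e_j(x)=(x^{(j-1)},x^{(j)})$ an *edge of level $j$*. For $j\le J$ there is one edge for each level-$j$ cube.

One query gives an unbiased estimate of the change in $f$ along an edge $e=(y,y')$. We query a uniform point of the segment and return
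$$Y_e=\langle z,\,y'-y\rangle.\tag{2}$$
We state the next result for general edge variables, because Theorem 2 needs this.

**Proposition 3.** *Let $1<r\le2$, $r'=r/(r-1)$, $J\ge1$, $B\ge1$, $\varepsilon\le\varepsilon_0$ and $k\ge\max\{M_J,\log(1/\varepsilon)\}$. Suppose that for each edge $e$ of level $j$ we can draw independent copies of a variable $Y_e$ with mean $\Delta_e$ and $\mathbb E|Y_e-\Delta_e|^r\le V_j$. Let $F_0$ be a known function that is constant on level-$J$ cubes, and let*
$$\nu(x)\propto\exp\Big(-F_0(x)-\sum_{j=1}^{J+1}\Delta_{e_j(x)}\Big),\qquad x\in\Omega.$$
*Assume that $|\Delta_e|\le1$ at level $J+1$, and that each level-$j$ cube has $\nu$-mass at most $B/M_j$.*

*Then one can output $k$ points with joint law within $C\varepsilon$ of $\nu^{\otimes k}$. The number of draws is at most a constant depending on $r$ times*
$$k+(Bk)^{r'/2}\sum_{j=1}^J\sqrt{M_j}\,\Big(\frac{J^3V_j}\varepsilon\Big)^{r'-1}+k^{(r'+1)/2}\Big(\frac{V_{J+1}}\varepsilon\Big)^{r'-1}.\tag{3}$$

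The algorithm estimates each edge of level at most $J$ once, and proposes all points from the resulting piecewise constant density. It accounts for the last edge by rejection, with fresh draws for each proposal. The details are in Appendix B.

**Proof of the upper bound in Theorem 1.** If $k^{1/d}<10^4\ell^3$, then $k^{3/2}\le C\ell^6k^{3/2-2/d}$, and (1) suffices.

Assume the opposite. Then $d\le\ell\le k$. Set $R=5\sqrt\ell$, and define $J$ by
$$2^J\le k^{1/d}/(2R)^2<2^{J+1}.$$
Then $1\le J\le2\ell$, $M_J\le k$ and $2^{J+1}\ge4R^2d$.

Strong log-concavity gives $\mathbb E\|X-x^*\|^2\le2d$ for $X\sim p_f$. It also gives the concentration bound $\mathbb P(\|X-x^*\|\ge\sqrt{2d}+t)\le e^{-t^2/4}$ [BGL14]. Hence $p_f(\Omega^c)\le\varepsilon/k$, and we may replace $p_f$ by its conditional law $\nu$ on $\Omega$. Smoothness gives $p_f\le(2\pi)^{-d/2}$, so the mass condition holds with $B=2(2R)^d$.

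Use the edge variables (2) and $F_0=0$. A level-$j$ edge has length at most $2R\sqrt d\,2^{-j}$, and $\|\nabla f\|\le2R\sqrt d$ on $\Omega$. So $|\Delta_e|\le1$ at level $J+1$. For any $q$-oracle, Minkowski's inequality also gives
$$(\mathbb E|Y_e|^q)^{1/q}\le\Lambda2^{-j},\qquad\Lambda:=6R^2d.\tag{4}$$

Apply Proposition 3 with $r=2$ and $V_j=\Lambda^24^{-j}$. The number of queries is at most
$$\frac{C\ell^C}\varepsilon\Big(k+kB\sum_{j=1}^J2^{j(d/2-2)}+k^{3/2}4^{-J}\Big).$$
If $d\le4$, then $B\le C\ell^2$ and the sum is at most $J$. If $d\ge5$, the sum is geometric, and $B2^{Jd/2}\le2\sqrt k$ by the choice of $J$. The middle term is then at most $Ck^{3/2}4^{-J}$. Finally, $4^{-J}\le C\ell^2k^{-2/d}$. ∎

The number of samples need not be known in advance. One can generate independent blocks of size $2^i$ with accuracy $\varepsilon/(2i^2)$, for $i\ge1$. The whole infinite sequence is then within $\varepsilon$ of an i.i.d. sequence. For every $k$, the cost of its first $k$ terms obeys the upper bound of Theorem 1, with a larger $C$.

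## 6 Discussion and Open Problems

Under a variance bound, stochastic gradients can be exchanged for independent samples at an essentially fixed rate only up to dimension four. With $q\ge2$ moments the limit is dimension $2q$. With sub-exponential noise there is no such limit, by [CCDR26].

Our bounds match only up to logarithmic factors. In particular, we have not shown that the cost is exactly linear for $d\le4$.

As in [CBL22], the condition number is fixed at two. The joint dependence on $k$ and the condition number is open. So is the regime $\sigma^2\ll\alpha$, where our lower bound still holds but our upper bound does not match it.

The lower bound uses noise whose law depends on the query point, as the standard bounded-variance model allows. It does not cover additive noise with one fixed law. It also concerns the joint law of the output. That is the criterion under which the points can replace true draws in any later computation, and a weaker goal, such as estimating one given expectation, may be cheaper.

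## Appendix A. Proof of Proposition 2

Let $g=f*\mathcal N(0,\eta I)$, where $\eta>0$ will tend to zero. This function is $1$-smooth and $\frac12$-strongly convex, and its derivatives of order two and higher are bounded. Also $|g-f|\le\eta d/2$. For small $\eta$ we have $\|\nabla g-\nabla f\|\le\sqrt{\eta d}\le d/m$.

Let $P_s$ be the semigroup generated by $\mathcal L=\Delta-\nabla g\cdot\nabla$. A *test function* is a smooth function that is constant outside a compact set.

### Auxiliary Lemmas

**Lemma 1.** *Let $\phi$ be a test function, let $s>0$, and put $\tau=\min\{1,s\}$. For all $x$ and all $\|u\|\le\sqrt\tau$,*
$$\sqrt\tau\,\|\nabla P_s\phi(x)\|+\tau\,\|\nabla^2P_s\phi(x+u)\|\le C\big(P_s\phi^2(x)\big)^{1/2}.$$

*Proof.* Let $Z$ be the diffusion with generator $\mathcal L$, driven by a Brownian motion $W$. Let $\mathcal J_t$ be its Jacobian with respect to the starting point. Convexity gives $\|\mathcal J_t\|\le1$.

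For bounded $\varphi$ and a unit vector $e$, the Bismut–Elworthy–Li formula [EL94] states that
$$\partial_eP_s\varphi=\frac1{\sqrt2\,s}\,\mathbb E\Big[\varphi(Z_s)\int_0^s\langle\mathcal J_te,dW_t\rangle\Big].$$
The Hölder and Burkholder–Davis–Gundy inequalities give
$$\|\nabla P_s\varphi\|\le Cs^{-1/2}\big(P_s|\varphi|^{3/2}\big)^{2/3}.\tag{5}$$

Suppose first that $s\le1$. The field $w_t=\nabla P_t\phi$ solves $\partial_tw=\mathcal Lw-\nabla^2g\,w$. Therefore
$$w_s=P_{s/2}w_{s/2}-\int_{s/2}^sP_{s-t}(\nabla^2g\,w_t)\,dt.$$
By (5), $P_{s-t}\|w_t\|^{3/2}\le Ct^{-3/4}P_s|\phi|^{3/2}$. Now apply (5) to the inner product of each term above with a fixed unit vector, and use $\|\nabla^2g\|\le1$. This gives
$$\|\nabla^2P_s\phi\|\le C\Big(\frac1s+\int_{s/2}^s\frac{dt}{\sqrt{t(s-t)}}\Big)\big(P_s|\phi|^{3/2}\big)^{2/3}\le\frac Cs\big(P_s|\phi|^{3/2}\big)^{2/3}.$$

For convex $g$, bounded $\varphi\ge0$ and $p>1$, Wang's Harnack inequality [Wan97] states that
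$$\big(P_s\varphi(x+u)\big)^p\le P_s\varphi^p(x)\,\exp\Big(\frac{p\|u\|^2}{4(p-1)s}\Big).$$
Taking $\varphi=|\phi|^{3/2}$ and $p=4/3$ proves the Hessian bound. The gradient bound follows from (5) and Jensen's inequality.

The argument applies equally to any smooth bounded function with bounded derivatives. For $s>1$, apply it at time $1$ to $P_{s-1}\phi$, and use $(P_{s-1}\phi)^2\le P_{s-1}\phi^2$. ∎

Let $V(x)=\|x-x^*\|^2+d$, so that $\mathbb E\|z\|^2\le V(x)$ for $z\sim Q_x$. The generator of Algorithm 1 is
$$\mathcal A_t\varphi(x)=\Delta\varphi(x)+\lambda_t\,\mathbb E\big[\varphi(x-\bar z/\lambda_t)-\varphi(x)\big].$$

**Lemma 2.** *For $t\le T$, we have $\mathbb EV(X_t)^2\le Cd^2T^2$.*

*Proof.* Write $y=x-x^*$ and $\xi=z-\nabla f(x)$. Strong convexity gives
$$\langle y,z\rangle\ge\tfrac12\|y\|^2-\|y\|\|\xi\|\ge-\tfrac12\|\xi\|^2.$$
Since $\bar z$ is $z$ times a number in $[0,1]$, it follows that $\mathbb E\langle y,\bar z\rangle\ge-d/2$.

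For $\|u\|\le1$,
$$\|y+u\|^4\le\|y\|^4+4\|y\|^2\langle y,u\rangle+C(1+\|y\|^2)\|u\|^2.$$
The jumps have length at most one, and $\lambda_t\ge m\ge T$. Hence
$$\mathcal A_t\|y\|^4\le Cd\|y\|^2+\frac CT(1+\|y\|^2)V(x)\le\frac CT\|y\|^4+Cd^2T.$$
Since $\mathbb E\|X_0-x^*\|^4\le Cd^2$, Grönwall's inequality completes the proof. ∎

### Completing the Proof

Let $\rho_t=\mathrm{Law}(X_t)P_{T-t}$. This is the law obtained by running the algorithm until time $t$ and the exact diffusion afterwards.

For a test function $\phi$, put $\varphi=P_{T-t}\phi$ and $u=-\bar z/\lambda_t$. Then
$$(\mathcal A_t-\mathcal L)\varphi(x)=\lambda_t\,\mathbb E\big[\varphi(x+u)-\varphi(x)-\langle\nabla\varphi(x),u\rangle\big]+\big\langle\nabla\varphi(x),\,\nabla g(x)-\mathbb E\bar z\big\rangle.$$
We have $\|u\|\le\sqrt{\tau_t}$ and $\lambda_t\mathbb E\|u\|^2\le V(x)\sqrt{\tau_t}/m$. Also,
$$\|\nabla g(x)-\mathbb E\bar z\|\le d/m+\mathbb E(\|z\|-m)_+\le2V(x)/m.$$
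Taylor's theorem and Lemma 1 therefore give
$$|(\mathcal A_t-\mathcal L)\varphi(x)|\le\frac{CV(x)}{m\sqrt{\tau_t}}\big(P_{T-t}\phi^2(x)\big)^{1/2}.$$
By Dynkin's formula, the Cauchy–Schwarz inequality and Lemma 2,
$$\Big|\frac d{dt}\int\phi\,d\rho_t\Big|\le a(t)\,\|\phi\|_{L^2(\rho_t)},\qquad a(t):=\frac{CdT}{m\sqrt{\tau_t}}.\tag{6}$$

We convert (6) into a Hellinger bound using the dual description of that distance; see [LS21] for this device. Let $A=\int_0^Ta\le CdT^2/m$ and $r(t)=A^{-1}\int_0^ta$. For a positive test function $h$, define
$$\phi_r=\frac{h-1}{1+r(h-1)},\qquad0\le r\le1.$$
Then $\partial_r\phi_r=-\phi_r^2$. Writing $y_t=\|\phi_{r(t)}\|_{L^2(\rho_t)}$, we obtain from (6) that
$$\frac d{dt}\int\phi_{r(t)}\,d\rho_t\le a(t)\Big(y_t-\frac{y_t^2}A\Big)\le\frac{a(t)A}4.$$
Integrating over $[0,T]$ gives
$$2-\int h^{-1}d\rho_T-\int h\,d\rho_0\le A^2/4.$$
The supremum of the left side over $h$ is $H^2(\rho_T,\rho_0)$, as one sees by approximating truncations of $\sqrt{d\rho_T/d\rho_0}$. Hence $H(\rho_T,\rho_0)\le A/2$.

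Finally, the quadratic upper and lower bounds on $f$ give $\mathrm{KL}(\mathcal N(0,I)\,\|\,p_g)\le3d$ for small $\eta$. For a $\frac12$-strongly convex potential, relative entropy decays at least as fast as $e^{-t}$ along the diffusion [BGL14]. So $H^2(\rho_0,p_g)\le3de^{-T}$.

The law $\rho_T=\mathrm{Law}(X_T)$ does not depend on $\eta$, and $H(p_g,p_f)\to0$ as $\eta\to0$. The triangle inequality finishes the proof. ∎

## Appendix B. Proof of Proposition 3

### Auxiliary Lemmas

Let $Y$ have mean $\Delta$ and satisfy $\mathbb E|Y-\Delta|^r\le V$. For $0<b\le1/4$ and $0<\eta\le1$, the *$(b,\eta)$-estimate* of $\Delta$ is defined as follows.

Form four independent averages $\bar Y_0,\dots,\bar Y_3$, each of $\lceil(2V/(\eta b^r))^{r'-1}\rceil$ draws. Let the *pilot* $\widetilde\Delta$ be the median of the last three. The estimate $\widehat\Delta$ is the projection of $\bar Y_0$ onto $[\widetilde\Delta-2b,\widetilde\Delta+2b]$. We call the pilot *good* if $|\widetilde\Delta-\Delta|\le b$.

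**Lemma 3.** *The pilot is good with probability at least $1-3\eta^2$. Conditionally on any good pilot, $|\widehat\Delta-\Delta|\le3b$, and $w=e^{\Delta-\widehat\Delta}-1$ satisfies*
$$|w|\le6b,\qquad|\mathbb Ew|\le2\eta b,\qquad\mathbb Ew^2\le12\eta b^2.$$

*Proof.* Independent centered variables satisfy $\mathbb E|\sum_iZ_i|^r\le2\sum_i\mathbb E|Z_i|^r$ for $1\le r\le2$ [BE65]. Hence $\mathbb E|\bar Y_i-\Delta|^r\le\eta b^r$. Each average misses $\Delta$ by more than $b$ with probability at most $\eta$. A bad pilot requires two such misses.

Given a good pilot, the projection interval contains $[\Delta-b,\Delta+b]$ and lies in $[\Delta-3b,\Delta+3b]$. So $\delta=\widehat\Delta-\Delta$ satisfies $|\delta|\le\min\{3b,|\bar Y_0-\Delta|\}$. It follows that $\mathbb E\delta^2\le3\eta b^2$. Moreover,
$$|\mathbb E\delta|\le\mathbb E\big[|\bar Y_0-\Delta|\,\mathbf 1\{|\bar Y_0-\Delta|>b\}\big]\le\eta b.$$
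The claims about $w$ follow from $|w|\le2|\delta|$ and $|w+\delta|\le\delta^2$, which hold for $|\delta|\le3/4$. ∎

**Lemma 4.** *Let $w>-1$ satisfy the three bounds of Lemma 3, and suppose that $\lambda b^2\le A$. Then*
$$\chi^2\big(\mathbb E_w\mathrm{Poi}(\lambda(1+w))\,\big\|\,\mathrm{Poi}(\lambda)\big)\le C_A\eta^2,$$
*where $C_A$ depends only on $A$.*

*Proof.* Given $w$, the likelihood ratio at a count $N$ is $e^{-\lambda w}(1+w)^N$. So the divergence equals $\mathbb Ee^{\lambda ww'}-1$, where $w'$ is an independent copy of $w$. Since $|\lambda ww'|\le36A$, this is at most
$$\lambda(\mathbb Ew)^2+C_A\lambda^2(\mathbb Ew^2)^2\le C_A\eta^2.\qquad∎$$

### Completing the Proof

**Algorithm 2.** For $j\le J$, put
$$b_j=\frac1{4J}\sqrt{\frac{M_j}{Bk}},\qquad\eta_j=\frac\varepsilon{J\sqrt{M_j}}.$$

1. For every edge $e$ of level $j\le J$, compute an independent $(b_j,\eta_j)$-estimate $\widehat\Delta_e$.
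2. Draw $C_0k$ independent proposals from the density on $\Omega$ proportional to $\exp(-F_0(x)-\sum_{j\le J}\widehat\Delta_{e_j(x)})$. Here $C_0$ is a large universal integer.
3. For each proposal $x$, compute a fresh $(1/4,\,\varepsilon/\sqrt k)$-estimate $\widehat\Delta$ for the edge $e_{J+1}(x)$. Accept with probability $\min\{1,e^{-2-\widehat\Delta}\}$.
4. Return the first $k$ accepted points, or arbitrary points if there are fewer than $k$.

Adding up the sample sizes, and using $r(r'-1)=r'$ and $\sum_jM_j\le2k$, gives the cost (3).

*The law of the accepted points.* All pilots in step 1 are good except with probability $3\sum_jM_j\eta_j^2\le3\varepsilon^2$. We condition on good values of these pilots. The variables $w_e=e^{\Delta_e-\widehat\Delta_e}-1$ are then independent and obey Lemma 3. Put
$$W_j(x)=\prod_{i\le j}\big(1+w_{e_i(x)}\big),\qquad W_0=1.$$
Since $3\sum_jb_j\le3/4$, we have $1/3\le W_j\le3$.

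In step 3, a good pilot gives $\widehat\Delta\ge-7/4$, so the minimum is inactive. By Lemma 3, a proposal $x$ is accepted with probability
$$e^{-2-\Delta_{e_{J+1}(x)}}\big(1+\zeta(x)\big),\qquad|\zeta|\le C\varepsilon/\sqrt k\le\tfrac12.$$
The function $\zeta$ does not depend on step 1. The acceptance probability is at least $e^{-3}/2$, so step 4 fails with probability at most $e^{-k}\le\varepsilon$.

Let $u=\nu\cdot(1+\zeta)$. Given step 1, the accepted points are i.i.d. with density proportional to $uW_J$.

*Removing one level at a time.* Let $\Pi_j$ be the point process that, given the $w_e$, is Poisson with intensity $C_0k\,uW_j$. We claim that its unconditional law satisfies
$$\mathrm{TV}(\Pi_j,\Pi_{j-1})\le C\varepsilon/J.\tag{7}$$

Let $\Pi'$ be conditionally Poisson with intensity $3C_0k\,u(x)(1+w_{e_j(x)})$. Let $\Pi''$ be Poisson with intensity $3C_0k\,u$. Retaining each point $x$ with probability $W_{j-1}(x)/3$ turns $\Pi'$ into $\Pi_j$ and $\Pi''$ into $\Pi_{j-1}$. Because $W_{j-1}$ is independent of the level-$j$ variables, the same Markov kernel is applied in both cases. It therefore suffices to compare $\Pi'$ with $\Pi''$.

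Under both laws, the level-$j$ cubes are independent. Given the number of points in a cube, their positions have the same law in both processes. The count in the cube with edge $e$ is $\mathrm{Poi}(\lambda_e(1+w_e))$ under $\Pi'$ and $\mathrm{Poi}(\lambda_e)$ under $\Pi''$, where $\lambda_e\le6C_0kB/M_j$.

Thus $\lambda_eb_j^2\le C_0$. Lemma 4 and subadditivity give
$$H^2(\Pi',\Pi'')\le CM_j\eta_j^2=C\varepsilon^2/J^2,$$
which proves (7).

*Returning to $k$ points.* Summing (7) gives $\mathrm{TV}(\Pi_J,\Pi_0)\le C\varepsilon$. Both processes have total intensity at least $C_0k/6$. So each has at least $k$ points except with probability $e^{-k}$.

Select $k$ points uniformly without replacement. Apart from these failure events, $\Pi_J$ yields the output law of Algorithm 2, while $\Pi_0$ yields $\bar u^{\otimes k}$, where $\bar u=u/\int u$. Finally,
$$\mathrm{TV}(\bar u^{\otimes k},\nu^{\otimes k})\le\sqrt{k\,\chi^2(\bar u\,\|\,\nu)}\le C\varepsilon.\qquad∎$$

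## Appendix C. Proof of Theorem 2

In this appendix, constants in query counts may depend on $d$, $q$ and $\varepsilon$, and $k$ is large.

**Lower bounds.** Theorem 3 with $D=N=1$ gives the exponent $q'/2$. The exponent $(q'+1)/2-q'/d$ matters only when $d\ge5$. In that case it follows from Theorem 3 with $D=d$ and $N=\lceil k^{1/d}\rceil$.

For the exponent $1$ we use the Gaussian pair of [CBL22]. Let the targets be $\mathcal N(\pm e_1/\sqrt k,I)$, where $e_1$ is the first basis vector. Let the oracle add $\mathcal N(0,s^2)$ noise to the first coordinate, with $s=s(q)>0$ small enough to meet the moment bound.

The two transcript laws have relative entropy at most $2n/(ks^2)$. The two $k$-fold product laws are at total variation distance more than $1/2$. Pinsker's inequality gives $n=\Omega(k)$.

**Upper bound for $q\le2$.** Use $R$, $J$, $B$ and the edge variables of Section 5.2. By (4), Proposition 3 applies with $r=q$ and $V_j=(2\Lambda2^{-j})^q$. The cost (3) is
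$$\widetilde O\Big(k+k^{q'/2}\sum_{j\le J}2^{j(d/2-q')}+k^{(q'+1)/2}2^{-Jq'}\Big)=\widetilde O\big(k^{e(d,q)}\big).$$

**Upper bound for $q>2$.** We split each edge variable into a heavy part and a light part. The heavy part is handled by Proposition 3, and the light part by a further rejection step.

Put $\omega=(1/2-q/d)_+$, so that $e(d,q)=1+\omega/(q-1)$. Define $t$ by $t^{q-1}=\Lambda^qk^\omega$. Our goal is a cost of $\widetilde O(kt)$. Let
$$Y_e^{\rm L}=Y_e\mathbf 1\{|Y_e|\le t\},\qquad Y_e^{\rm H}=Y_e-Y_e^{\rm L}.$$
Let $f^{\rm L}(x)$ and $f^{\rm H}(x)$ be the sums of their means along the path to $x$. Then $f^{\rm L}+f^{\rm H}=f-f(0)$.

At level $j$, (4) gives
$$|\mathbb EY_e^{\rm H}|\le2^{-jq},\qquad\mathbb E(Y_e^{\rm H})^2\le V_j:=t\,2^{-jq}k^{-\omega}.$$
In particular $|f^{\rm H}|\le1$.

*A rough estimate.* Estimate $\mathbb EY_e$ to within $1/J$ on each of the at most $2k$ edges of level at most $J$, using medians of means. With $\widetilde O(k)$ queries, all these estimates succeed with probability at least $1-\varepsilon$. Their sums along paths give a function $F_0$, constant on level-$J$ cubes, with $|F_0-(f-f(0))|\le2$ on $\Omega$. We condition on such an $F_0$.

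*The heavy part.* The density $\nu\propto e^{-F_0-f^{\rm H}}$ is within a factor $e^6$ of $p_f$ conditioned on $\Omega$. So it meets the mass condition with $B=\widetilde O(1)$.

Apply Proposition 3 to the variables $Y_e^{\rm H}$, with $r=2$, to obtain $C_1k$ samples from $\nu$ with joint error $C\varepsilon$. Here $C_1$ is a large constant. We have $\sqrt{M_j}\,V_j\le t$ for $j\le J$, and $\sqrt k\,V_{J+1}=\widetilde O(t)$. The cost is therefore $\widetilde O(kt)$.

*The light part.* It remains to reweight by $e^{-h}$, where $h=f^{\rm L}-F_0\in[-3,3]$.

Given a sample $x$, average $\lceil t\ell^C\rceil$ copies of $Y_e^{\rm L}$ on each edge of its path. Add the averages, subtract $F_0(x)$, and project onto $[-4,4]$. Call the result $U$.

The summands are bounded by $t$ and have variance at most $\Lambda^2$. By Bernstein's inequality, the projection is active with probability at most $k^{-9}$ when $C$ is large. The unprojected value has magnitude at most $k$. Hence $|\mathbb EU-h(x)|\le k^{-8}$.

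We now use the Poisson product estimator, as in [CCDR26]. Draw $K\sim\mathrm{Poi}(8)$ and independent copies $U_1,\dots,U_K$ of $U$. Accept $x$ with probability $\prod_{i\le K}(4-U_i)/8$. The overall acceptance probability is $e^{-4-\mathbb EU}\ge e^{-8}$.

For exact draws from $\nu$, the accepted points are i.i.d. Their density is within a factor $1\pm Ck^{-8}$ of $p_f$ conditioned on $\Omega$. At least $k$ points are accepted except with probability $e^{-k}$.

The expected cost of this step is $\widetilde O(kt)$. Aborting at $1/\varepsilon$ times that bound adds at most $\varepsilon$ to the error. The total error is at most a universal multiple of $\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎
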